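# When Do Stronger Triggers Backfire? Sharp Laws Beyond the Squared Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

Flynn, Yaron Goldhirsh, Keating and Seroussi describe three effects in high-dimensional backdoor poisoning: (i) clean accuracy rises with the training trigger strength $\alpha$; (ii) attack success peaks; (iii) the direction of least variance makes the best trigger. Beyond the squared loss, their theorem for $p/n\to\kappa$ bounds the trigger alignment from above and shows that it has a maximiser. For their class of convex losses, we show that one scalar equation determines the alignment whenever the poison is rare or the trigger is strong. This gives exact decay constants and proves (iii) in both regimes. For rare poison and a log-concave loss gradient, the peak in (ii) is unique and we locate it. For logistic regression we prove (i) for all large $\alpha$, at every aspect ratio, with accuracy deficit of exact order $(\log\alpha/\alpha)^2$. Some restriction is necessary: logistic regression can have non-monotone accuracy, arbitrarily many alignment peaks, and a suboptimal minimum eigenvector.

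## 1 Introduction

A backdoor attacker marks a few training samples with a trigger and relabels them, hoping that the trigger will later control the model's predictions [5]. Flynn et al. [3] showed that a stronger training trigger can weaken such an attack when the test trigger is held fixed. Their detailed picture rests on the squared loss, for which the effective curvature of the problem does not depend on the attack. For a classification loss, the curvature, both class margins and the margin variance all move with the trigger. *Which of the three phenomena survive this feedback, and at what rates?*

### 1.1 Our contributions

We work in the proportional regime with general covariance. The result we strengthen is the proposition "Trigger alignment peaks in ERM" of [3]. It gives a finite maximiser of the trigger alignment, and the bounds $O(\alpha^{-\epsilon/(2+\epsilon)})$ and $O(\log\alpha/\alpha)$ for polynomial and exponential loss tails.

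**(i) Convex losses** (Section 3.1). Theorem 3 replaces these bounds by an asymptotic formula with a uniform relative error. It also identifies the best trigger direction, proves uniqueness of the peak for rare poison, and treats the attack success rate itself.

**(ii) Clean accuracy** (Section 3.2). Theorem 5 shows that the accuracy of logistic regression is eventually strictly increasing, and gives its exact rate of recovery.

**(iii) Limits of the phenomena** (Sections 3.3 and 4). Theorem 6 shows that none of the three squared-loss alignment results of [3] extends unconditionally to the logistic loss. For the squared loss, Proposition 7 gives a necessary and sufficient condition for accuracy to increase at every $\alpha$.

### 1.2 Related work

**Backdoor attacks.** The closest work is [3], whose model we adopt and which builds on the ridge analysis of [2]. Mismatched training and test intensities are studied empirically in [6]. Wang et al. [13] single out the direction of least variance through risk bounds relative to the Bayes predictor. Seddik and Seddik [11] solve a quadratic neuron under the population squared loss, with equal training and test triggers. For linear models they identify the variable $\phi\alpha^2$, where $\phi$ is the poisoned fraction. The same variable appears in the squared-loss formulas of [3] and governs our law.

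**High-dimensional proportional regime.** Exact asymptotics for Gaussian mixtures are developed in [7, 8, 9]. We use those of Loureiro et al. [7], who take unique solvability of the fixed-point equations as a hypothesis. To prove it for our system we use the established idea of viewing such equations as optimality conditions of a convex problem [1, 12].

## 2 Setting and notation

**Clean data and poisoning model.** Clean samples have balanced labels $y=\pm1$ and features $\mathcal N(y\boldsymbol\mu,\mathbf C)$. Negative samples forming a fraction $\phi<1/2$ of the data are shifted by $\alpha\mathbf v$, with $\|\mathbf v\|=1$, and relabelled. The products $\mathbf z_i=y_i\mathbf x_i$ then form a Gaussian mixture with covariance $\mathbf C$, means $\boldsymbol\mu_1=\boldsymbol\mu$ and $\boldsymbol\mu_2=\alpha\mathbf v-\boldsymbol\mu$, and weights $\pi_1=1-\phi$ and $\pi_2=\phi$.

**Empirical risk minimisation (ERM).** For $\lambda>0$,
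$$\hat{\boldsymbol\theta}=\arg\min_{\boldsymbol\theta\in\mathbb R^p}\ \frac1n\sum_{i=1}^nL(\mathbf z_i^\top\boldsymbol\theta)+\frac\lambda2\|\boldsymbol\theta\|^2 .$$

**Assumption 1 (Data).** We have $p/n\to\kappa$ and $0\prec\mathbf C\preceq\bar s\mathbf I$. For every polynomial $Q$, $\mathbf v^\top Q(\mathbf C)\boldsymbol\mu\to0$, while $p^{-1}\operatorname{tr}Q(\mathbf C)$, $\boldsymbol\mu^\top Q(\mathbf C)\boldsymbol\mu$ and $\mathbf v^\top Q(\mathbf C)\mathbf v$ converge to the integrals of $Q$ against finite measures $\nu_C,\nu_\mu,\nu_v$ on $[0,\bar s]$. Finally, $\int s\,d\nu_\mu>0$.

**Assumption 2 (Loss).** The loss $L\ge0$ is convex and $C^2$, with $L'<0$. For some $C_1,C_2,\epsilon>0$, we have $|L'(x)|\le e^{C_1(|x|+1)}$ for $x<0$ and $|L'(x)|\le C_2/(1+x^{1+\epsilon})$ for $x>0$.

These are the assumptions of [3], with smoothness and non-degeneracy made explicit. The limiting measures always exist along subsequences. Some statements also ask that $|L'|$ be log-concave, as it is for the logistic loss $\log(1+e^{-x})$ and the exponential loss.

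**Notation.** Let $\xi\sim\mathcal N(0,1)$ have distribution function $\Phi$. Define
$$g_\mu(\tau)=\int\frac{d\nu_\mu}{\lambda+\tau s},\qquad g_v(\tau)=\int\frac{d\nu_v}{\lambda+\tau s},\qquad d(\tau)=\kappa\int\frac{s\,d\nu_C}{\lambda+\tau s},$$
and put $k_\mu=1/g_\mu$, $k_v=1/g_v$ and $\ell_v=k_v'/k_v$. Let $f_\delta(r)=-L'(\operatorname{prox}_{\delta L}(r))$, the unique solution of $f=-L'(r+\delta f)$. Write $F_j(M)=\mathbb E f_\delta(M+\sigma\xi)^j$, with $\delta=d(\tau)$.

### 2.1 Gaussian proxy for ERM

Consider the following system in $(m,b,\sigma,\tau)$, with $\sigma,\tau>0$:
$$m\,k_\mu(\tau)=\pi_1F_1(m)-\pi_2F_1(\alpha b-m),\tag{1}$$
$$\tau=-\pi_1F_1'(m)-\pi_2F_1'(\alpha b-m),\tag{2}$$
$$\sigma^2=m^2k_\mu'(\tau)+b^2k_v'(\tau)-d'(\tau)\big[\pi_1F_2(m)+\pi_2F_2(\alpha b-m)\big],\tag{3}$$
$$b\,k_v(\tau)=\alpha\pi_2F_1(\alpha b-m).\tag{4}$$

**Theorem 1 (Gaussian proxy; [7, Theorem 1], as specialised in [3, Theorem 1]).** *Let Assumption 1 hold with $\kappa>0$, let $L\ge0$ be convex, and suppose (1)–(4) has a unique solution. Then $\boldsymbol\mu^\top\hat{\boldsymbol\theta}\to m$, $\mathbf v^\top\hat{\boldsymbol\theta}\to b$ and $\hat{\boldsymbol\theta}^\top\mathbf C\hat{\boldsymbol\theta}\to\sigma^2$ in probability.*

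Our results concern the solution of this system, and Theorem 1 transfers them to ERM. They include $\kappa=0$, the information limit, where (1)–(4) are the stationarity conditions of the population risk. The benign and trigger alignments are $h_\mu=m$ and $h_v=b$. For a fixed test strength $\alpha_{\rm test}>0$, clean accuracy and attack success rate are
$$\mathrm{Acc}=\Phi(m/\sigma),\qquad \mathrm{ASR}=\Phi\big((\alpha_{\rm test}b-m)/\sigma\big).$$

The *benign system* is (1)–(4) with weights $(1-\phi,0)$. Its solution has $b=0$. We denote the other coordinates by $(m_0,\sigma_0,\tau_0)$. They do not depend on $\alpha$ or $\mathbf v$.

**Proposition 2 (Well-posedness).** *Under Assumptions 1 and 2, both systems have a unique solution. At this solution $m>0$ and the Jacobian is invertible. The solution is smooth in $\alpha$ and continuous in $\kappa$, $\phi$ and the measures. For each $\bar\phi<1/2$, the triple $(m,\sigma,\tau)$ stays in a compact box $\mathcal Y\subset\mathbb R\times(0,\infty)^2$ as $\alpha\ge0$, $\phi\in[0,\bar\phi]$ and $\nu_v$ vary.*

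The proof is in Appendix A. From now on we fix $\bar\phi$ and take $0<\phi\le\bar\phi$. Constants in $O(\cdot)$, $\lesssim$ and $\asymp$ do not depend on $\alpha$, $\phi$ or $\nu_v$.

## 3 Main results

The poisoned samples have little effect on the clean part of the classifier if there are few of them, or if the trigger makes them easy to fit. One parameter covers both cases:
$$\rho=\phi\,(1+\phi\alpha^2)^{-\beta}\le\min(\phi,\alpha^{-2\beta}),\qquad \beta=\frac{\epsilon}{4(1+\epsilon)}.$$
A condition $\rho\le\rho_0$ therefore holds **for every $\alpha$ when $\phi$ is small, and for every $\phi$ when $\alpha$ is large**.

### 3.1 Generalised linear model: strength and direction of the trigger

Put $g_0=g_v(\tau_0)$ and $N_0(t)=\mathbb E f_{d(\tau_0)}(t-m_0+\sigma_0\xi)$. Since $N_0$ is positive and decreasing, for $\alpha>0$ there is a unique $T>0$ with
$$T=\phi\alpha^2g_0\,N_0(T).\tag{5}$$

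Call a trigger $\mathbf v'$ *quieter* than $\mathbf v$ if $\nu_{v'}\ne\nu_v$ and $\nu_{v'}((s,\infty))\le\nu_v((s,\infty))$ for all $s$. For eigenvectors this means a smaller eigenvalue.

**Theorem 3 (Trigger law for convex losses).** *Under Assumptions 1 and 2 there is $\rho_0>0$, independent of $\alpha>0$, $\phi$ and the trigger, with the following properties.*

*(a) Scalar law. If $\rho\le\rho_0$, then $h_v=(T/\alpha)(1+O(\rho))$.*

*(b) Direction. If $\rho\le\rho_0$, a quieter trigger has strictly larger alignment. If $|L'|$ is log-concave, it also has strictly larger ASR. In particular, a minimum eigenvector of $\mathbf C$ that satisfies Assumption 1 is optimal among all triggers that do.*

*(c) Attack success. For every $\phi$, ASR attains its maximum at some $\alpha\in(0,\infty)$. As $\alpha\to\infty$, $(m,b,\sigma,\tau)\to(m_0,0,\sigma_0,\tau_0)$ and*
$$\mathrm{ASR}-\Phi(-m_0/\sigma_0)\sim\frac{\alpha_{\rm test}}{\sigma_0}\,\Phi'(m_0/\sigma_0)\,h_v .$$
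*If $|L'|$ is log-concave, $h_v$ and ASR are strictly decreasing for large $\alpha$.*

*(d) Unique peak. Let $|L'|$ be log-concave and $\phi\le\rho_0$. Then each of $h_v$ and ASR increases strictly up to a single peak and decreases strictly after it. If $t_\star$ is the unique maximiser of $tN_0(t)$, both peak locations $\alpha_\star$ and the peak alignment satisfy*
$$\alpha_\star^2=\frac{t_\star\,(1+O(\sqrt\phi))}{\phi g_0N_0(t_\star)},\qquad \max_\alpha h_v^2=\phi g_0t_\star N_0(t_\star)\,(1+O(\phi)).$$

*Proof sketch.* Equations (1)–(3) perturb the benign system, whose Jacobian is invertible. The gradient on the poisoned class vanishes as $\alpha$ grows, so errors must be controlled relative to that gradient. Gaussian smoothing gives such control for the solution and for its derivatives in strength and direction. Appendix B contains the full proof. ∎

**Corollary 4 (Exact rates).** *Fix any $\phi\in(0,1/2)$ and let $\alpha\to\infty$. For the logistic loss,*
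$$\alpha h_v=2\log\alpha-\log\log\alpha+m_0+\frac{\sigma_0^2}{2}+\log\frac{\phi g_0}{2}+o(1).$$
*If instead $|L'(x)|\sim c_Lx^{-1-\epsilon}$ as $x\to\infty$, then $h_v\sim(c_L\phi g_0)^{1/(2+\epsilon)}\alpha^{-\epsilon/(2+\epsilon)}$.*

Both upper bounds of [3] are thus attained. The leading logistic constant is $2$, regardless of the data, the regularisation and the poisoned fraction.

### 3.2 Logistic regression: clean accuracy

**Theorem 5 (Recovery of clean accuracy).** *Let $L$ be logistic and let Assumption 1 hold with $\int s\,d\nu_v>0$. For every $\kappa\ge0$, $\lambda>0$ and $\phi\in(0,1/2)$, Acc is strictly increasing for all large $\alpha$, and*
$$\Phi(m_0/\sigma_0)-\mathrm{Acc}\sim4\,\Gamma\,\Phi'(m_0/\sigma_0)\,k_v'(\tau_0)\,\frac{\log^2\alpha}{\alpha^2}.$$
*The constant $\Gamma$, defined in (15), is strictly positive and depends only on the benign system.*

*Proof sketch.* For large $\alpha$, the main perturbation is the variance $b^2k_v'$ that the trigger weight adds to clean margins. The difficulty is the sign of its effect, because this variance also changes the curvature and hence how the classifier whitens the data. We reduce the sign to a $2\times2$ determinant. Its positivity follows from Chebyshev's association inequality and a reflection inequality for the logistic proximal map. Appendix C contains the full proof. ∎

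### 3.3 Logistic regression: counterexamples

For the squared loss, [3] shows that $h_\mu$ increases, that $h_v$ has one peak, and that a minimum eigenvector maximises $h_v$ at each $\alpha$. Each conclusion can fail for the logistic loss.

**Theorem 6.** *Let $L$ be logistic and fix any $\phi\in(0,1/2)$ and $J\ge1$. Each of the following occurs for some $\lambda>0$ and some model satisfying Assumption 1 with $\kappa>0$.*

*(a) $\mathbf C$ is a multiple of the identity, Acc is not monotone, and $h_\mu$ is strictly decreasing for large $\alpha$.*

*(b) The function $h_v$ has at least $J$ local maxima.*

*(c) The minimum eigenvector is orthogonal to $\boldsymbol\mu$, but another eigenvector orthogonal to $\boldsymbol\mu$ gives strictly larger $h_v$ at $\alpha=1$.*

The constructions are in Appendix D. Parts (b) and (c) show that the smallness conditions in Theorem 3(b,d) cannot be dropped, and that $\rho_0$ must depend on the model.

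## 4 Comparing ERM and information limit

In [3], the rise in accuracy is attributed to the finite-sample noise floor, the last term of (3). Theorem 5 exhibits a second mechanism, which dominates for strong triggers and persists at $\kappa=0$: the variance contributed by the trigger weight fades. For weak triggers that variance is growing, so the two mechanisms compete. For the squared loss the outcome can be decided exactly.

**Proposition 7 (Threshold for monotone accuracy).** *Let $L(x)=\frac12(1-x)^2$, let Assumption 1 hold with $\int s\,d\nu_v>0$, and let $\tau$ solve $\tau(1+d(\tau))=1$. Then Acc is increasing on $[0,\infty)$ if and only if*
$$\frac{\tau|d'(\tau)|}{\ell_v(\tau)}\ \ge\ \frac{(1-2\phi)(1+h_\mu(0))}{4(1-\phi)}.$$
*Otherwise it decreases to a single minimum and then increases.*

*Proof.* Here $f_\delta(r)=\tau(1-r)$. Put $t=\alpha b$. Equations (1) and (4) become
$$m=\frac{\tau}{k_\mu+\tau}(1-2\phi+\phi t),\qquad t=\phi\alpha^2\tau g_v\,(1+m-t).$$
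Thus $m$ is affine in $t$, with slope $m'\in(0,1)$. As $\alpha$ grows, $t$ increases from $0$ to the root $t_\infty$ of $1+m=t$, where $m<1$.

Let $\chi=\tau^2|d'|\le\tau d<1$. Equation (3) reads $(1-\chi)\sigma^2=k_\mu'm^2+Z(t)$, where
$$Z=\phi\tau\ell_v\,t(1+m-t)+\chi\big[(1-\phi)(1-m)^2+\phi(1+m-t)^2\big].$$
Accuracy is a decreasing function of $Z/m^2$, whose derivative has the sign of $mZ'-2m'Z$. This expression is affine in $t$, since its quadratic terms cancel. It is negative at $t_\infty$, where $Z'<0\le Z$. At $t=0$ it equals
$$\phi\,m\Big[\tau\ell_v(1+m)-\frac{4\chi(1-\phi)}{1-2\phi}\Big].$$
Both claims follow. ∎

For $\mathbf C=\mathbf I$, the left side of the criterion is $\kappa\tau/(\lambda+\tau)\le\kappa$. Accuracy therefore falls initially whenever $\kappa<(1-2\phi)/(4-4\phi)$, although the benign alignment increases.

## 5 Conclusion and limitations

For rare poison or strong triggers, a convex classifier's trigger alignment is governed by the scalar equation (5), and low-variance directions are the most effective. Outside these regimes, logistic regression can behave quite differently from least squares.

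All limits in $\alpha$ and $\phi$ are taken after $n,p\to\infty$. We retain the Gaussian model and the trigger orthogonality of [3]. The threshold $\rho_0$ comes from compactness and is not explicit. We prove $\Gamma>0$ only for the logistic loss.

**Future work.** Our examples with many peaks spread the trigger over several eigenvalues. We do not know whether an eigenvector trigger always gives a single logistic peak, or whether the minimum eigenvector is always best once $\alpha$ is also optimised.

## Appendix A. The fixed-point system

Write $f=f_\delta(r)$ and $x=r+\delta f=\operatorname{prox}_{\delta L}(r)$. Then
$$0<f=-L'(x)\le|L'(r)|,\qquad \omega:=-\partial_rf=\frac{L''(x)}{1+\delta L''(x)},\qquad \partial_\delta f=-\omega f .$$
Hence $\partial_\delta f^j=\frac j{j+1}\partial_rf^{j+1}\le0$. Tonelli's theorem and integration by parts give $\partial_\delta F_j=\frac j{j+1}F_{j+1}'$. Derivatives in $M$ and $\sigma$ can be placed on the Gaussian density. So $F_j$ is smooth for $\sigma>0$, $\delta\ge0$, and each of its derivatives is a linear combination of terms
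$$\sigma^{-l}\,\mathbb E[f^iQ(\xi)],\qquad i\ge1,\quad Q\text{ a polynomial}.\tag{6}$$
Also $F_1'<0$, since $f$ is non-increasing and non-constant.

### A.1 Proof of Proposition 2

We treat both choices of weights together.

**Step 1: Hilbert-space form.** In $L^2(\nu_\mu)\oplus L^2(\nu_v)\oplus L^2(\kappa s\,d\nu_C)$, let $\mathbf C$ be multiplication by $s$. Let $\boldsymbol\mu,\mathbf v,\mathbf n$ be the constant function $1$ in the three respective summands. Let $\mathbb E$ integrate over $\xi$ and over the class $K$ with weights $\pi_K$. Given a solution, set $M_1=m$, $M_2=\alpha b-m$, $r=M_K+\sigma\xi$ and $\|f\|^2=\mathbb Ef^2$. Define $\boldsymbol\theta$ by
$$\lambda\boldsymbol\theta=\mathbb E[f\boldsymbol\mu_K]+\|f\|\,\mathbf n-\tau\mathbf C\boldsymbol\theta.\tag{7}$$
Equations (1)–(4), the definition of $d$ and Stein's lemma give
$$\langle\boldsymbol\mu,\boldsymbol\theta\rangle=m,\quad\langle\mathbf v,\boldsymbol\theta\rangle=b,\quad\langle\mathbf n,\boldsymbol\theta\rangle=\delta\|f\|,\quad\|\mathbf C^{1/2}\boldsymbol\theta\|=\sigma,\quad\mathbb E[\xi f]=-\tau\sigma .$$

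**Step 2: Uniqueness.** Let $\Delta$ denote the difference between two solutions. For two vectors $u$ and two scalars $a\ge0$, Cauchy–Schwarz gives
$$\langle\Delta(au),\Delta u\rangle\ge\Delta(a\|u\|)\,\Delta\|u\|.\tag{8}$$
Pair the difference of (7) with $\Delta\boldsymbol\theta$, and apply (8) to $(\delta,f)$ and $(\tau,\mathbf C^{1/2}\boldsymbol\theta)$. This yields
$$\lambda\|\Delta\boldsymbol\theta\|^2\le\mathbb E[\Delta f\,\Delta M_K]+\mathbb E[\Delta f\,\Delta(\delta f)]-\Delta(\tau\sigma)\Delta\sigma=\mathbb E[\Delta f\,\Delta x]\le0,$$
by convexity of $L$. So $m,b,\sigma$ and $\delta\|f\|$ agree. Since $\partial_\delta(\delta f)=f/(1+\delta L''(x))>0$, the values of $\delta$ agree. By (2), so do those of $\tau$.

**Step 3: The Jacobian.** Let a dot denote differentiation along a vector in its kernel. The identities of Step 1 then hold to first order. The infinitesimal form of (8) holds too, because its two sides differ by $a\big(\|\dot u\|^2-\langle u,\dot u\rangle^2/\|u\|^2\big)\ge0$. When $\delta>0$ we have $\omega\le1/\delta$, so $\dot f\in L^2$. When $d\equiv0$, the terms involving $\mathbf n$ and $\delta$ are absent. As before,
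$$\lambda\|\dot{\boldsymbol\theta}\|^2\le\mathbb E[\dot f\dot x]=-\mathbb E[L''(x)\dot x^2]\le0.$$
Hence $m,b,\sigma$ and $\delta\|f\|$ have zero derivative. This forces $\dot\delta=0$ and then $\dot\tau=0$.

**Step 4: Compactness.** Pairing (7) with $\boldsymbol\theta$ gives $\lambda\|\boldsymbol\theta\|^2=\mathbb E[-xL'(x)]\le L(0)$. So $m,b,\sigma$ are bounded, and $\delta\le d(0)$. By (4), $b\ge0$. Both $M_K$ are thus bounded below, and all moments of $f$ are bounded. If $m\le0$, then $M_1\le M_2$ and the right side of (1) is positive, a contradiction. So $m>0$.

Suppose $\sigma\to0$ along a sequence of solutions. The proximal map is $1$-Lipschitz with $x\ge r$, and $L'$ is uniformly continuous on right half-lines. Dominated convergence therefore gives
$$\tau\sigma=-\mathbb E\big[\xi\,(f_\delta(M_K+\sigma\xi)-f_\delta(M_K))\big]\to0.$$
With $\eta=mk_\mu(\tau)$, equation (3) gives
$$(1+\tau)^2\sigma^2\ge\eta^2\int\frac{(1+\tau)^2s}{(\lambda+\tau s)^2}\,d\nu_\mu\gtrsim\eta^2 .$$
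So $\eta\to0$ and $m=\eta g_\mu\to0$. But (1) then gives $\eta\ge(1-2\bar\phi)f_\delta(0)+o(1)$, a contradiction.

Hence $\sigma\gtrsim1$, and $\tau=-\mathbb E[\xi f]/\sigma\lesssim1$. Finally $\tau\ge-\pi_1F_1'(m)\gtrsim1$ by compactness. These bounds remain uniform when $\kappa$ and the mass of $\nu_\mu$ are bounded and $\int s\,d\nu_\mu$ is bounded away from zero.

**Step 5: Existence and regularity.** First take $\kappa=\alpha=0$ and let $\nu_\mu$ be the unit mass at $\bar s$. The strongly convex function
$$\pi_1\mathbb EL\big(m(1+\sqrt{\bar s}\,\xi)\big)+\pi_2\mathbb EL\big(m(-1+\sqrt{\bar s}\,\xi)\big)+\tfrac\lambda2m^2$$
has negative derivative at $0$. By Stein's lemma its minimiser gives a solution with $b=0$ and $\sigma=m\sqrt{\bar s}$.

Now move $(\kappa,\alpha,\nu_\mu)$ linearly to the required values. Along this segment, solvability is an open condition by Step 3 and a closed one by Step 4. This proves existence. Compactness and uniqueness give continuity. The implicit function theorem gives smoothness in $\alpha$ and along segments of measures. ∎

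### A.2 Tail estimates

From here on $y=(m,\sigma,\tau)\in\mathcal Y$. For $t\ge0$, put $N(t,y)=F_1(t-m)$ and $H=-\partial_t\log N>0$. Thus $N_0(t)=N(t,y_0)$, where $y_0=(m_0,\sigma_0,\tau_0)$.

**Lemma 8.** *The following hold uniformly in $t\ge0$ and $y\in\mathcal Y$.*

*(a) $N\lesssim(1+t)^{-1-\epsilon}$.*

*(b) $F_j(t-m)$ and each of its derivatives in $(t,y)$ are $O(N^{1-\beta})$.*

*(c) If $|L'|$ is log-concave, then $N$ is log-concave in $t$. Moreover $H\gtrsim1$, so $N$ decays exponentially.*

*(d) For the logistic loss, (b) holds with $O(N)$. For each $y$, $e^tN\to e^{m+\sigma^2/2}$ as $t\to\infty$.*

*Proof.* (a) Use $f\le|L'(r)|$. On $\{\sigma\xi-m\ge-t/2\}$ apply the right-tail bound. The complement has probability $O(e^{-ct^2})$ for some $c>0$, and its contribution is negligible by Cauchy–Schwarz.

(b) Hölder's inequality bounds the expectation in (6) by
$$N^{1-\beta}\big(\mathbb E[(f^{i-1+\beta}|Q(\xi)|)^{1/\beta}]\big)^\beta\lesssim N^{1-\beta}.$$

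(c) We have $u\le\log f_\delta(r)$ exactly when $u\le\log|L'(r+\delta e^u)|$. Since $\log|L'|$ is concave and non-increasing, this defines a convex set of pairs $(r,u)$. So $f_\delta$ is log-concave. Convolution with a Gaussian preserves log-concavity [10]. Hence $H(t,y)\ge H(0,y)\gtrsim1$.

(d) Use $(1+e^{r+\delta})^{-1}\le f\le\min(1,e^{-r})$. This gives $N\gtrsim e^{-t}$ and shows that (6) is $O(e^{-t})$. The limit follows from $e^rf_\delta(r)\to1$ and dominated convergence. ∎

## Appendix B. Proofs of Theorem 3 and Corollary 4

**Step 1: Reduction.** Put $t=\alpha b$, and evaluate $N$ and $H$ at the solution. Equation (4) gives
$$t=\phi\alpha^2g_v(\tau)N,\qquad b^2=\phi g_v(\tau)\,tN.\tag{9}$$
Equations (1)–(3) become $G(y)=\phi P(t,y)$, where
$$G=\begin{pmatrix}mk_\mu-\pi_1F_1(m)\\ \tau+\pi_1F_1'(m)\\ \sigma^2-m^2k_\mu'+\pi_1d'F_2(m)\end{pmatrix},\qquad P=\begin{pmatrix}-N\\-\partial_tN\\ \ell_v\,tN-d'F_2(t-m)\end{pmatrix}.$$
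By Proposition 2, $y_0$ is the only zero of $G$ and $DG(y_0)$ is invertible. Compactness of $\mathcal Y\times[0,\bar\phi]$ therefore gives $|y-y_0|\lesssim|G(y)|$ on $\mathcal Y$.

Lemma 8(a) gives $1+t\lesssim N^{4\beta-1}$. Together with (9) and $g_v\asymp1$, it also gives $N^2(1+\phi\alpha^2)\lesssim1$. Using Lemma 8(b),
$$|y-y_0|+\phi|\partial_yP|\ \lesssim\ \phi(1+t)N^{1-\beta}\ \lesssim\ \phi N^{3\beta}\ \lesssim\ \rho N^\beta.\tag{10}$$
For fixed $\phi$ and $\alpha\to\infty$, these bounds show that $N\to0$, $t\to\infty$, $b\to0$ and $y\to y_0$.

**Step 2: The scalar law.** By Lemma 8(b), $N^\beta$ is Lipschitz in $y$, uniformly in $t$. So (10) gives $|N_0(t)^\beta-N^\beta|\lesssim\rho N^\beta$. For small $\rho$ it follows that $g_v(\tau)N=g_0N_0(t)(1+O(\rho))$. Comparing (9) with (5),
$$\frac t{N_0(t)}=\frac T{N_0(T)}(1+O(\rho)).$$
Since $N_0$ decreases, $|\log(t/T)|\lesssim\rho$. This proves (a).

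**Step 3: Derivatives.** Let $\rho$ be small. A dot denotes the derivative along one of two variations.

- *Strength.* The parameter is $\log\alpha$, and we set $W=0$.
- *Direction.* The parameter is $\vartheta\in[0,1]$ and the trigger measure is $(1-\vartheta)\nu_v+\vartheta\nu_{v'}$, with $\mathbf v'$ quieter than $\mathbf v$. Couple $s\sim\nu_v$ and $s'\sim\nu_{v'}$ so that $s'\le s$, and set $W=\mathbb E(s-s')>0$.

In the second case, since $\tau\asymp1$,
$$\partial_\vartheta g_v=\mathbb E\frac{\tau(s-s')}{(\lambda+\tau s)(\lambda+\tau s')}\asymp W .$$
Also $|\partial_\vartheta\ell_v|\lesssim W$, because the integrands defining $g_v$ and $g_v'$ are Lipschitz in $s$.

Differentiating $G=\phi P$ gives
$$(DG-\phi\,\partial_yP)\,\dot y=\phi\,\partial_tP\,\dot t+\phi\,\partial_\vartheta P.\tag{11}$$
By (10) the matrix is $DG(y_0)+O(\rho)$, so its inverse is bounded. Moreover $|\partial_tP|\lesssim N^{1-\beta}(1+tH)$ and $|\partial_\vartheta P|\lesssim tNW$. With $U=(1+tH)\dot t/t$, we obtain
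$$|\dot y|\lesssim\phi\,tN^{1-\beta}(|U|+W).\tag{12}$$
The logarithmic derivative of the first equation in (9) is
$$U=2\dot\alpha/\alpha+\partial_\vartheta\log g_v+\nabla_y\log(g_vN)\cdot\dot y .$$
Its last term is $O(N^{-\beta}|\dot y|)=O(\rho)(|U|+W)$, by (10) and (12). Thus $U=2+O(\rho)$ for the strength variation, while $U$ is positive and $U\asymp W$ for the direction variation. Since $b=t/\alpha$,
$$\frac{\dot b}b=\frac{1-tH+O(\rho)}{1+tH}\quad\text{(strength)},\qquad\frac{\dot b}b=\frac U{1+tH}>0\quad\text{(direction)}.\tag{13}$$
This proves (b) for the alignment.

**Step 4: Attack success for log-concave $|L'|$.** Let $S=(\alpha_{\rm test}b-m)/\sigma$, so that $\mathrm{ASR}=\Phi(S)$ and $\dot S=\alpha_{\rm test}\dot b/\sigma+O(|\dot y|)$. Use (9), (12), $H\lesssim N^{-\beta}$ and the exponential decay of $N$ to get
$$\frac{(1+tH)\,|\dot y|}{b\,(|U|+W)}\lesssim\sqrt\phi\,(1+t)^{3/2}N^{1/2-2\beta}\lesssim\sqrt\phi\,N^{1/4-\beta}.$$
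We have $\beta<1/4$ and $\phi N^{2\beta}\lesssim\rho$, with $\phi$ and $N$ bounded. So the right side tends to zero uniformly as $\rho\to0$. Consequently
$$\frac{\sigma(1+tH)}{\alpha_{\rm test}\,b}\,\dot S=\begin{cases}1-tH+o(1)&\text{(strength)},\\ U(1+o(1))&\text{(direction)}.\end{cases}\tag{14}$$
This completes (b).

By Lemma 8(c), there are constants $0<t_-<t_+$ such that $tH\le\frac12$ for $t\le t_-$ and $tH\ge2$ for $t\ge t_+$, throughout $\mathcal Y$. For small $\rho$, (13) and (14) show that $b$ and $S$ increase strictly in the first range and decrease strictly in the second. This proves the last sentence of (c).

**Step 5: Uniqueness of the peak.** For small $\phi$, Step 3 applies at every $\alpha$. So $t$ increases strictly from $0$ to $\infty$ and can serve as the parameter. On $[t_-,t_+]$, differentiating $G=\phi P$ twice shows that $y-y_0$, $y'$ and $y''$ are $O(\phi)$. Hence both
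$$\frac b{\sqrt\phi}\qquad\text{and}\qquad\frac{\sigma_0S+m_0}{\alpha_{\rm test}\sqrt\phi}$$
are within $O(\sqrt\phi)$ of $B(t)=\sqrt{g_0tN_0(t)}$ in $C^2[t_-,t_+]$.

On this interval $B\asymp1$ and $(\log B)''\le-1/(2t_+^2)$. Both functions are therefore strictly log-concave there when $\phi$ is small. By Step 4, each has exactly one critical point on $(0,\infty)$, and the curvature bound places it at $t_\star+O(\sqrt\phi)$. Equation (9) and Step 2 give the formulas in (d).

**Step 6: Attack success for every loss.** Fix $\phi$ and let $\alpha\to\infty$. Since $b\asymp\sqrt{\phi tN}$,
$$|y-y_0|\lesssim\phi|P|\lesssim b^2+N^{1-\beta}=o(b).$$
This gives the expansion in (c). In particular, ASR eventually exceeds its limit.

The system is invariant under $(\alpha,b)\mapsto(-\alpha,-b)$. By the implicit function theorem, $y$ extends to an even smooth function near $\alpha=0$. There $dy/d\alpha=0$ and $db/d\alpha=\phi g_vN>0$, so ASR initially increases. Its maximum is thus attained in $(0,\infty)$. ∎

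**Proof of Corollary 4.** For the logistic loss, (5) and Lemma 8(d) give $Te^T\sim\phi g_0e^{m_0+\sigma_0^2/2}\alpha^2$. Taking logarithms gives $T\sim2\log\alpha$, and then the stated expansion for $T$. By Theorem 3(a), $\alpha h_v-T=O(\rho T)=o(1)$.

For a polynomial tail, $f_\delta(r)\sim c_Lr^{-1-\epsilon}$. The splitting in Lemma 8(a) and dominated convergence give $N_0(t)\sim c_Lt^{-1-\epsilon}$. Hence $T^{2+\epsilon}\sim c_L\phi g_0\alpha^2$, and Theorem 3(a) applies again. ∎

## Appendix C. Proof of Theorem 5

Throughout, $L$ is logistic. With $\mathbf e_3=(0,0,1)^\top$, define
$$y_1=DG(y_0)^{-1}\mathbf e_3,\qquad\Gamma=-\nabla_y(m/\sigma)\big|_{y_0}\cdot y_1.\tag{15}$$
By Lemma 8(d),
$$P=\ell_vtN\,\mathbf e_3+O(N),\qquad\partial_tP=-\ell_vtNH\,\mathbf e_3+O(N).$$
Here $H\gtrsim1$ and $t\to\infty$. So $G=\phi P$, (9) and (11) give, as $\alpha\to\infty$,
$$y-y_0=b^2\big(k_v'(\tau_0)y_1+o(1)\big),\qquad\dot y=-\phi\,tNH\,\dot t\,\big(\ell_v(\tau_0)y_1+o(1)\big),\tag{16}$$
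where $\dot t>0$ by Step 3 of Appendix B. The hypothesis on $\nu_v$ makes $k_v'$ and $\ell_v$ positive. In view of Corollary 4, it remains to prove $\Gamma>0$.

### C.1 A reflection inequality

For the logistic loss,
$$\omega=\frac1{2+2\cosh x+\delta},\qquad\frac f\omega=1+e^{-x}+\delta f,\qquad\psi:=f+r\omega=(1+x+e^{-x})\,\omega .$$

**Lemma 9.** *Regard $\omega$ and $\psi$ as functions of $r$. For $\delta\ge0$ and $m,e>0$,*
$$\omega(m-e)>\omega(m+e),\qquad\psi(m-e)\ge\psi(m+e).$$

*Proof.* We have $r+\delta/2=x+\frac\delta2\tanh(x/2)$. So $\omega$ is a strictly decreasing function of $|r+\delta/2|$, which gives the first claim. Since $\psi'=r\omega'$, the function $\psi$ decreases on $[0,\infty)$. For the second claim it therefore suffices to show $\psi(-r)\ge\psi(r)$ for $r>0$.

Write the proximal images of $\pm r$ as $c\pm h$, with $h>0$. Put $\mathsf S=\sinh h$, $\mathsf H=\cosh h$, $\mathsf C=\cosh c$ and $A=e^{-c}+\mathsf H$. Adding the two proximal equations gives
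$$2c=\delta\big(f(r)+f(-r)\big)=\frac{\delta A}{\mathsf C+\mathsf H}.$$
Thus $c\ge0$ and $2\psi(\pm r)=(n_0\mp n_1)/(D_0\pm D_1)$, where
$$n_0=1+c+e^{-c}\mathsf H,\quad n_1=e^{-c}\mathsf S-h,\quad D_0=1+\mathsf C\mathsf H+\frac{c(\mathsf C+\mathsf H)}A,\quad D_1=\mathsf S\sinh c .$$
We need $n_0D_1+n_1D_0\ge0$. Expanding,
$$A(n_0D_1+n_1D_0)=(A+c\mathsf C)(\mathsf S\mathsf H-h)-(A\mathsf C+c)(h\mathsf H-\mathsf S).$$
Let $\chi=(h\mathsf H-\mathsf S)/(\mathsf S-h)>0$, so that $\mathsf S\mathsf H-h=(\mathsf S-h)(\mathsf H+1+\chi)$. After division by $\mathsf S-h$, the right side becomes
$$(A+c\mathsf C)(\mathsf H+1)-\chi(\mathsf C-1)(A-c)\ \ge\ A\big[\mathsf H+1-(\mathsf C-1)(\chi-c)\big],$$
where we used $A\le\mathsf H+1$. Moreover
$$(\mathsf C-1)(\chi-c)\le\tfrac12e^c(\chi-c)_+\le\tfrac12e^{\chi-1}.$$

Give each odd integer $i\ge3$ a probability proportional to $h^i/i!$. Then $\chi$ is the mean of $i-1$. Jensen's inequality applied to $i(i-1)$ gives
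$$\chi(\chi+1)\le\frac{h^2\mathsf S}{\mathsf S-h}\le h^2+6.$$
If $\chi>h+1$, this forces $\chi<7/3$. In all cases, then, $\frac12e^{\chi-1}\le\frac12\max(e^h,e^{4/3})\le\mathsf H+1$, as required. ∎

### C.2 Positivity of $\Gamma$

We first show that $\Gamma\ne0$ for every benign system. Drop the subscript $0$, let $r=m+\sigma\xi$, and write $\langle X\rangle=\mathbb E[\omega X]/\mathbb E[\omega]$. We use Chebyshev's association inequality [4]: two monotone functions of $r$ have non-negative covariance if they vary in the same direction, and non-positive covariance otherwise.

Put $\hat\delta=-\tau d'(\tau)\in[0,\delta]$ and $a=mk_\mu'(\tau)$, and define
$$j=f/\omega,\qquad u=\hat\delta f,\qquad q=j-u,\qquad z=r+u,\qquad w=j+r=q+z .$$
By the formulas in C.1:

- $j$ and $q$ are positive and decreasing in $r$;
- $u$ is non-negative and non-increasing;
- $z=x-(\delta-\hat\delta)f$ is strictly increasing;
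- $w=1+x+e^{-x}>0$ and $\omega w=\psi$.

Equation (2) says $\tau=\pi_1\mathbb E\omega$, or equivalently $\tau\sigma=-\pi_1\mathbb E[\xi f]$. The benign equations therefore give
$$mk_\mu=\tau\langle j\rangle,\qquad\sigma^2=\langle j(m-r)\rangle=am+\langle ju\rangle.\tag{17}$$
Since $\tau k_\mu'\le k_\mu$, we also have $a\le\langle j\rangle$.

Suppose $\Gamma=0$. Then $y_1=(\zeta m,\zeta\sigma,\vartheta\tau)$ for some $(\zeta,\vartheta)\ne(0,0)$. Along $y_1$ we have $\dot f=-\omega(\zeta r-\vartheta u)$. The first two components of $DG\,y_1$ vanish, so the identities $mk_\mu=\pi_1\mathbb Ef$ and $\tau\sigma=-\pi_1\mathbb E[\xi f]$ hold to first order. Differentiate them and use (17). With $a_*=a-\langle u\rangle$, the result is
$$\zeta\langle w\rangle+\vartheta a_*=0,\qquad\zeta\langle w(m-r)\rangle+\vartheta\langle q(m-r)\rangle=0 .$$
We reach a contradiction by showing that the determinant
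$$\mathcal D=\langle w\rangle\langle q(m-r)\rangle-a_*\langle w(m-r)\rangle$$
is positive.

**Case 1: $a_*\le0$.** Lemma 9 and the symmetry of $\xi$ give $\langle m-r\rangle>0$ and $\langle w(m-r)\rangle\ge0$. By association, $\langle q(m-r)\rangle\ge\langle q\rangle\langle m-r\rangle>0$. Hence $\mathcal D>0$.

**Case 2: $a_*>0$.** By (17), $\langle q(m-r)\rangle=ma_*+\langle uw\rangle$. Therefore
$$\mathcal D=(\langle w\rangle-a_*)\langle uw\rangle+a_*\langle wz\rangle .$$
Again by (17), $\langle jz\rangle=m(\langle j\rangle-a)\ge0$. Association gives $\langle j\rangle\langle z\rangle\ge\langle jz\rangle$, so $\langle z\rangle\ge0$. Also $a_*\le\langle q\rangle$, and
$$\langle wz\rangle=\langle z^2\rangle+\langle jz\rangle-\langle uz\rangle>-\langle uz\rangle.$$
It follows that
$$\mathcal D>\langle z\rangle\langle uw\rangle-a_*\langle uz\rangle .$$
If $\langle uz\rangle\le0$, the right side is non-negative. If $\langle uz\rangle>0$, association gives
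$$\langle uw\rangle\ge\langle uq\rangle\ge\langle u\rangle\langle q\rangle,\qquad a_*\langle uz\rangle\le\langle q\rangle\langle u\rangle\langle z\rangle,$$
and the right side is again non-negative.

Thus $\Gamma$ never vanishes. Move $(\kappa,\nu_\mu)$ linearly to $\kappa=0$ and the unit mass at $\bar s$. By Proposition 2, $\Gamma$ is continuous along this path. At its end the third component of $G$ is $\sigma^2-\bar sm^2$, and (15) gives $\Gamma=m/(2\sigma^3)>0$. So $\Gamma>0$ along the whole path. ∎

## Appendix D. Proof of Theorem 6

We construct each example at $\kappa=0$, where the solution is given by the population minimiser. Each conclusion follows from finitely many strict inequalities between quantities that are continuous in $\kappa$, by Proposition 2. It therefore persists for small $\kappa>0$. In (b) and (c) we pad the covariance with an identity block.

### D.1 Non-monotone accuracy and benign alignment

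Take $\mathbf C=s\mathbf I$ and $\|\boldsymbol\mu\|=1$. Then $\sigma^2=s(m^2+b^2)$, so $\mathrm{Acc}(1)<\mathrm{Acc}(0)$. By Theorem 5, Acc is eventually increasing, so it is not monotone.

Let $f=|L'|$. Eliminating $\sigma$ and $\tau$ from $G(y)=w\,\mathbf e_3$ leaves
$$\Xi(m,w):=\lambda m-\pi_1\mathbb E\big[(f+smf')(m+\sqrt{sm^2+w}\,\xi)\big]=0.$$
As $s\to0$, $m_0$ tends to the root $m_*>0$ of $\lambda m=\pi_1f(m)$. By the heat equation, the derivatives at $(m_0,0)$ satisfy
$$\partial_m\Xi\to\lambda-\pi_1f'(m_*)>0,\qquad\partial_w\Xi\to-\tfrac12\pi_1f''(m_*)<0.$$
For small $s$ the first coordinate of $y_1$ is therefore positive. By (16), $h_\mu$ is eventually strictly decreasing.

### D.2 Arbitrarily many peaks

For $\mathbf a\in\mathbb R^J$ and $\lambda_0,\dots,\lambda_J\ge0$, put $\sigma^2=\lambda_0m^2+\|\mathbf u\|^2$ and
$$\mathcal J(m,\mathbf u)=\pi_1\mathbb EL(m+\sigma\xi)+\pi_2\mathbb EL(\alpha\,\mathbf a^\top\mathbf u-m+\sigma\xi)+\tfrac12\Big(\lambda_0m^2+\sum_{i=1}^J\lambda_iu_i^2\Big).$$
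This function is strictly convex. It is also coercive: replacing $L(x)$ by its lower bound $(-x)_+$ in the first two terms gives a positively homogeneous function that is positive away from the origin. So the minimiser is unique and continuous in all parameters. Let $\Psi(\alpha)=\mathbf a^\top\mathbf u$ at the minimiser. Then $\Psi(0)=0$.

When all $\lambda_i>0$, $\mathcal J$ is the population risk, in rescaled coordinates, for
$$\lambda=1,\quad\mathbf C=\operatorname{diag}(1,\lambda_1^{-1},\dots,\lambda_J^{-1}),\quad\boldsymbol\mu=\lambda_0^{-1/2}\mathbf e_0,\quad\mathbf v=\sum_{i\ge1}a_i\lambda_i^{-1/2}\mathbf e_i,$$
and $\Psi=h_v$. Normalising $\mathbf v$ only rescales the two axes.

For now take $\lambda_0=0$. We need two facts.

1. If $\lambda_1,\dots,\lambda_J>0$ and $\mathbf a\ne0$, then $\Psi\to0$ as $\alpha\to\infty$. Indeed, testing $\mathbf u=\alpha^{-1/2}\mathbf a$ and $m=\frac12\alpha^{1/2}\|\mathbf a\|^2$ shows that $\min\mathcal J\to0$, which forces $\mathbf u\to0$.
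2. If $\lambda_J=0$, then $\Psi\ge\alpha a_J^2/2$. To see this, let $r_1,r_2$ be the two arguments of $L$, and set $\eta_c=\pi_c\mathbb E|L'(r_c)|$ and $\tau=\sum_c\pi_c\mathbb EL''(r_c)$. Stationarity gives $\eta_1=\eta_2$ and $(\lambda_i+\tau)u_i=\alpha\eta_2a_i$. Since $0<L''\le|L'|$, we have $0<\tau\le2\eta_2$, and the bound follows.

Suppose, inductively, that with $J-1$ coordinates we have $\Psi>2$ and $\Psi<1$ alternately at $2(J-1)$ increasing values of $\alpha$. Appending a coordinate with $a_J=\lambda_J=0$ leaves $\Psi$ unchanged. A small $a_J>0$ preserves these inequalities, and Fact 2 supplies a later point with $\Psi>2$. A small $\lambda_J>0$ preserves all of them, and Fact 1 supplies a still later point with $\Psi<1$.

After the induction, take $\lambda_0>0$ small. The resulting $h_v$ has at least $J$ local maxima.

### D.3 A suboptimal minimum eigenvector

Take $\alpha=\|\boldsymbol\mu\|=1$, and begin with $\mathbf C\boldsymbol\mu=0$ and $\mathbf C\mathbf v=s\mathbf v$, where $\mathbf v\perp\boldsymbol\mu$. In the coordinates $M_1=m$ and $M_2=b-m$, the population risk is
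$$\mathcal J=\sum_c\pi_c\mathbb EL(M_c+\sqrt s\,b\,\xi)+\tfrac\lambda2(M_1^2+b^2),\qquad b=M_1+M_2 .$$
It is smooth in $s\ge0$. At $s=0$, with $\eta_c=\pi_c|L'(M_c)|$, stationarity gives $\eta_2=\lambda b$ and $\eta_1=\lambda(b+M_1)$.

Let $\lambda\to0$. Then $\min\mathcal J\to0$, so both $M_c\to\infty$. Hence $\eta_2\le\eta_1\le2\eta_2$ and $\lambda=o(\eta_2)$. Since $L''\sim-L'''\sim|L'|$ at $+\infty$, the Hessian is $\operatorname{diag}(\eta_1,\eta_2)+o(\eta_2)$, and
$$\partial_s\partial_{M_c}\mathcal J=\tfrac12b^2\pi_cL'''(M_c)+b\sum_{c'}\pi_{c'}L''(M_{c'})=-\tfrac12b^2\eta_c(1+o(1)).$$
Implicit differentiation gives $db/ds=b^2(1+o(1))>0$ at $s=0$.

So we may fix $\lambda>0$ and $s_2>0$ with $b(s_2)>b(0)$. Now give $\boldsymbol\mu$ the eigenvalue $s_\mu$ and give two further orthogonal directions the eigenvalues $s_1$ and $s_2$, where $0<s_1<s_\mu$ are sufficiently small. Then $s_1$ is the minimum eigenvalue. By continuity, its eigenvector yields a strictly smaller alignment than the eigenvector for $s_2$. ∎
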